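# A Short Proof of Existence and Completeness of Solutions for Sector-bounded Projection-based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-based controller keeps its input-output pair in a sector by correcting its own dynamics while leaving those of the plant unchanged. For single-input single-output loops with continuous dynamics and linear output maps, Heemels and Tanwani proved that Carathéodory solutions exist locally, and globally under a linear growth bound with bounded inputs. We give a short elementary proof of both statements. A limit of saturated Euler steps provides a trajectory, and one inequality shows that its velocity is the required projection. The apex of the sector needs no separate treatment.

**Index Terms.** Extended projected dynamical systems, sectors, hybrid integrator-gain systems, sweeping processes.

## I. Introduction

Projection-based control (PBC), with the hybrid integrator-gain system (HIGS) as its best-known example, confines the input and output of a controller to a sector. Only the controller can be modified to enforce this constraint. The closed loop is therefore modelled in [4], [12] as an *extended projected dynamical system* (ePDS), in which an unconstrained velocity $g$ at a state $\xi\in\mathcal S$ is replaced by

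$$
\Pi_{\mathcal S,\mathcal E}(\xi,g)=\operatorname{argmin}\{\|v-g\| \mid v\in T_{\mathcal S}(\xi),\ v-g\in\mathcal E\}. \tag{1}
$$

Here $\mathcal S$ is the constraint set, $T_{\mathcal S}(\xi)$ is its tangent cone, and $\mathcal E$ is the subspace of permitted corrections. The resulting vector field is discontinuous, and the tangent cone at the apex of a sector is not convex, so existence of solutions requires proof.

For linear plants and piecewise Bohl inputs, this question was studied in [4], [12]. The main theorem of Heemels and Tanwani [5, Thm. 8] gives local existence for arbitrary continuous plant and controller dynamics. Their Corollaries 9 and 10 add completeness under linear growth and piecewise continuous inputs. Their argument, which is also the one used in [2], is the only one we know at this level of generality. It computes the Krasovskii regularization on regular sets and intersects it with the tangent cone [5, Prop. 4, Thm. 3]. It then reduces the projection to the plane [5, Lemmas 6, 7] and applies a viability theorem. The identity that recovers the ePDS from its regularization fails at the apex, where two further cases must be analysed. Completeness is obtained by a separate continuation argument.

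The proof below needs none of these steps. We view the sector as the band between two Lipschitz graphs, construct a trajectory by saturating Euler steps, and verify the minimization in (1) *only along that trajectory*. The external tools are the Arzelà–Ascoli theorem, dominated convergence and Lebesgue's differentiation theorem.

Both parts have classical roots. The construction is Moreau's catching-up scheme for sweeping processes [9]; see [8] for state-dependent sets. In one dimension it is the recursion behind the generalized play operator [7], and related updates define discrete-time HIGS [11]. The passage from boundary corrections to projected velocities goes back to Henry [6] and Cornet [3] for convex and tangentially regular sets; see also [1]. Closest to our viewpoint, Pozharskiy, Nurkanović and Diehl [10] relate ePDS to complementarity systems and sweeping processes. They assume linearly independent active constraint gradients, which excludes the apex. Our addition is Lemma 2, which makes this passage for any Lipschitz band, including points where its two boundaries meet.

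Section II describes the closed loop and proves this lemma. Section III establishes existence and completeness, for measurable inputs that are bounded near the initial time and bounded for all time, respectively.

## II. ePDS on Sectors

### A. The closed-loop system

As in [5], the plant and the unprojected controller are

$$
\dot x=f_p(x,u,w),\quad e=G_px,\qquad\qquad \dot z=f_c(z,e),\quad u=z_1,
$$

where $x\in\mathbb R^n$, $z\in\mathbb R^m$, $G_p\in\mathbb R^{1\times n}$, and $f_p$, $f_c$ are continuous. The external input $w:[0,\infty)\to\mathbb R^q$ may be absent. Put $\xi=(x,z)$ and $f(\xi,w)=(f_p(x,z_1,w),f_c(z,G_px))$. For $k_1<k_2$, let

$$
\mathcal S=\{\xi\mid (z_1-k_1G_px)(z_1-k_2G_px)\le 0\},\qquad \mathcal E=\{0\}\times\mathbb R^m .
$$

A vector $v$ belongs to $T_{\mathcal S}(\xi)$ if there are $\tau_i\downarrow0$ and $\eta_i\in\mathcal S$ with $\eta_i=\xi+\tau_iv+o(\tau_i)$. The closed loop is

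$$
\dot\xi=\Pi_{\mathcal S,\mathcal E}\big(\xi,f(\xi,w(t))\big). \tag{2}
$$

**Definition 1.** A *(Carathéodory) solution* on $[0,T]$ or $[0,\infty)$ is a locally absolutely continuous function with values in $\mathcal S$ that satisfies (2) almost everywhere. Equality in (2) means that the minimizer in (1) exists, is unique, and equals $\dot\xi(t)$.

### B. The sector as a band

Let $a(x)=\min_{i=1,2}k_iG_px$ and $b(x)=\max_{i=1,2}k_iG_px$. Then

$$
\mathcal S=\{\xi\mid a(x)\le z_1\le b(x)\},\qquad a\le b\ \text{ globally Lipschitz}. \tag{3}
$$

This is the only property of $\mathcal S$ used in the existence proof. Let $\nu\in\mathcal E$ be the unit vector of the coordinate $z_1$. The two gaps

$$
\ell_+(\xi)=z_1-a(x),\qquad \ell_-(\xi)=b(x)-z_1
$$

are Lipschitz, are nonnegative on $\mathcal S$, and satisfy

$$
\ell_\pm(\xi+c)=\ell_\pm(\xi)\pm\nu^\top c\qquad\text{for all }\xi\in\mathbb R^{n+m},\ c\in\mathcal E. \tag{4}
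$$

We call $r\in\mathbb R$ *allowed at* $\xi\in\mathcal S$ if

$$
r>0\ \Rightarrow\ \ell_+(\xi)=0,\qquad\qquad r<0\ \Rightarrow\ \ell_-(\xi)=0 .
$$

Thus a correction $r\nu$ may push up only on the lower boundary and down only on the upper boundary.

Finally, let $P:\mathbb R^{n+m}\to\mathcal S$ be the saturation that replaces $z_1$ by $\max\{a(x),\min\{z_1,b(x)\}\}$ and keeps all other coordinates. It fixes each point of $\mathcal S$ and has a global Lipschitz constant $L$. For every $\eta$,

$$
P(\eta)=\eta+r\nu\quad\text{with $r$ allowed at }P(\eta). \tag{5}
$$

### C. Recognizing the partial projection

The next lemma shows that, along a trajectory in $\mathcal S$, a correction of the allowed sign is automatically the smallest possible one.

**Lemma 2.** Let $\mathcal S$ be as in (3) and let $\xi:[0,\infty)\to\mathcal S$ be locally Lipschitz. Suppose that, for almost all $t$,

$$
\dot\xi(t)=g(t)+r(t)\nu\quad\text{with $r(t)$ allowed at }\xi(t). \tag{6}
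$$

Then $\dot\xi(t)=\Pi_{\mathcal S,\mathcal E}(\xi(t),g(t))$ for almost all $t$.

*Proof:* Fix $t>0$ at which (6) holds and the locally Lipschitz functions $\ell_\pm\circ\xi$ are differentiable. Almost every $t$ qualifies. Write $g=g(t)$ and $r=r(t)$.

The vector $\dot\xi(t)$ is feasible in (1), since $\xi$ stays in $\mathcal S$ and $r\nu\in\mathcal E$. Any feasible vector has the form $v=\dot\xi(t)+c$ with $c\in\mathcal E$, and

$$
\|v-g\|^2=\|\dot\xi(t)-g\|^2+2r\,\nu^\top c+\|c\|^2 .
$$

Hence $\dot\xi(t)$ is the unique minimizer once we show that $r\,\nu^\top c\ge0$.

Assume $r\neq0$ and let $\sigma$ be its sign. The nonnegative function $\ell_\sigma\circ\xi$ vanishes at $t$, so its derivative there is zero, and $\ell_\sigma(\xi(t+\tau))=o(\tau)$. Since $v$ is tangent, there are $\tau_i\downarrow0$ and $\eta_i\in\mathcal S$ with

$$
\eta_i=\xi(t)+\tau_iv+o(\tau_i)=\xi(t+\tau_i)+\tau_ic+o(\tau_i).
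$$

By (4) and the Lipschitz continuity of $\ell_\sigma$,

$$
0\le\ell_\sigma(\eta_i)=\ell_\sigma(\xi(t+\tau_i))+\sigma\tau_i\,\nu^\top c+o(\tau_i)=\sigma\tau_i\,\nu^\top c+o(\tau_i).
$$

Dividing by $\tau_i$ and passing to the limit gives $\sigma\,\nu^\top c\ge0$. $\Box$

*Remark.* For the sector, (1) has a unique minimizer at *every* $\xi\in\mathcal S$ and $g$, as shown in [5]. We do not need this, but it is quickly recovered. The closed set $T_{\mathcal S}(\xi)\cap(g+\mathcal E)$ is nonempty, because it contains any cluster point of the bounded quotients $(P(\xi+\tau g)-\xi)/\tau$ as $\tau\downarrow0$. It is also convex. Indeed, $\mathcal S$ is a union of two polyhedra, so $v$ is tangent exactly when $\xi+\tau v\in\mathcal S$ for all small $\tau>0$, and each slice $\mathcal S\cap(\xi+\tau g+\mathcal E)$ is convex by (3).

## III. Existence and Completeness of Solutions

We can now prove the main result.

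**Theorem 3.** Consider (2) with $f$ continuous and with $\mathcal S$ the sector set, or any set of the form (3). Let $\xi_0\in\mathcal S$ and let $w$ be measurable.

1. If $w$ is bounded on $[0,T_0]$ for some $T_0>0$, then there is a solution with $\xi(0)=\xi_0$ on $[0,T]$ for some $T>0$.
2. If $w$ is bounded and there is $M>0$ with $\|f(\xi,\omega)\|\le M(1+\|(\xi,\omega)\|)$ for all $\xi\in\mathcal S$ and $\omega\in\mathbb R^q$, then there is a solution with $\xi(0)=\xi_0$ on $[0,\infty)$.

Without input, the two parts give Theorem 8 and Corollary 9 of [5]. They also give Corollary 10 of [5], whose piecewise continuous inputs are measurable and right-continuous at $0$.

The plan is to pass to the limit in an Euler scheme. The sign rule in (5) survives because limits of monotone functions are monotone, and Lemma 2 then applies. We treat part 2 first and obtain part 1 by truncation.

*Proof:* The function $g(t,\xi)=f(\xi,w(t))$ is measurable in $t$ and continuous in $\xi$. In part 2, after enlarging $M$, it satisfies $\|g(t,\xi)\|\le M(1+\|\xi\|)$ for $\xi\in\mathcal S$. We use only these three properties of $g$.

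**Construction.** For $h>0$, put $t_j=jh$ and define, for $j\ge1$,

$$
\xi_j=P\Big(\xi_{j-1}+\int_{t_{j-1}}^{t_j}g(s,\xi_{j-1})\,ds\Big)=\xi_{j-1}+\int_{t_{j-1}}^{t_j}g(s,\xi_{j-1})\,ds+r_j\nu . \tag{7}
$$

By (5), $r_j$ is allowed at $\xi_j\in\mathcal S$. Since $P(\xi_{j-1})=\xi_{j-1}$, we have

$$
\|\xi_j-\xi_{j-1}\|\le LMh\,(1+\|\xi_{j-1}\|),\quad\text{and hence}\quad 1+\|\xi_j\|\le(1+\|\xi_0\|)\exp(LMt_j).
$$

On each bounded interval, the polygons through the points $(t_j,\xi_j)$ are therefore bounded and Lipschitz, uniformly in $h$. By the Arzelà–Ascoli theorem, they converge locally uniformly, along a sequence $h\to0$, to a locally Lipschitz function $\xi$ on $[0,\infty)$. The step functions $\xi^h(t)=\xi_{\lfloor t/h\rfloor}$ have the same locally uniform limit. Thus $\xi(0)=\xi_0$, and $\xi$ takes values in the closed set $\mathcal S$.

Summing (7) yields

$$
\xi^h(t)-\xi_0-\int_0^{h\lfloor t/h\rfloor}g(s,\xi^h(s))\,ds=\rho^h(t)\,\nu,\qquad \rho^h(t)=\sum_{0<t_j\le t}r_j .
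$$

By dominated convergence, $\rho^h$ converges pointwise to a function $\rho$ with

$$
\xi(t)-\xi_0-\int_0^tg(s,\xi(s))\,ds=\rho(t)\,\nu .
$$

So $\rho$ is locally Lipschitz, and $\dot\xi(t)=g(t,\xi(t))+\dot\rho(t)\nu$ almost everywhere.

**Sign of the correction.** Let $t>0$ be such that $\dot\rho(t)$ exists, and suppose that $\ell_+(\xi(t))>0$. By continuity and locally uniform convergence, there is an open interval $I\ni t$ on which $\ell_+\circ\xi^h>0$ for all small $h$. Then $r_j\le0$ whenever $t_j\in I$, so $\rho^h$ is nonincreasing on $I$. The same holds for $\rho$, and thus $\dot\rho(t)\le0$. Symmetrically, $\ell_-(\xi(t))>0$ implies $\dot\rho(t)\ge0$. Hence $\dot\rho(t)$ is allowed at $\xi(t)$, and Lemma 2 proves part 2.

**Truncation.** For part 1, let $B$ be the closed unit ball around $\xi_0$, and let $M>0$ bound $\|g\|$ on $[0,T_0]\times B$. Apply the argument above to the bounded field $g/\max\{1,\|g\|/M\}$. The resulting solution stays in $B$ up to some time $T\in(0,T_0]$, and until then the two fields agree along it. $\Box$

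In [5], the output map is taken linear so that tangent cones can be transferred to the plane, and the nonlinear case is left for future work. Our proof makes no such transfer, which gives the following extension.

**Corollary 4.** Replace $e=G_px$ by $e=\gamma(x)$ in the definitions of $f$ and $\mathcal S$. With solutions as in Definition 1, part 1 of Theorem 3 holds if $\gamma$ is locally Lipschitz, and part 2 holds if $\gamma$ is globally Lipschitz.

*Proof:* If $\gamma$ is globally Lipschitz, then (3) holds with $a=\min_ik_i\gamma$ and $b=\max_ik_i\gamma$. If it is locally Lipschitz, compose it with the projection onto the closed unit ball around the initial plant state. The result is globally Lipschitz, and the system is unchanged near $\xi_0$. $\Box$

*Remark.* Theorem 5 in the arXiv version of [5] is a separate statement. It asserts local existence for continuous $f$ on sets $S$ defined by smooth inequalities with independent active gradients, provided that $T_S(y)\cap(f(y)+\mathcal E)\ne\emptyset$ for all $y\in S$. We do not reprove it, because it fails without a further hypothesis. In $\mathbb R^3$, take

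$$
S=\{\varphi\ge0\},\quad \varphi(y)=y_2+y_1^2(y_3-1),\quad f=(1,0,0),\quad \mathcal E=\operatorname{span}\{(0,0,1)\}.
$$

The gradient of $\varphi$ never vanishes. At a boundary point, $(1,0,r)$ is tangent if and only if $2y_1(y_3-1)+y_1^2r\ge0$, and such an $r$ always exists. However, a solution from the origin would have $y_1(t)=t$ and $y_2(t)=0$. This forces $y_3(t)\ge1$ for $t>0$, contradicting continuity. The required corrections are unbounded near the origin. For sectors, the Lipschitz map $P$ rules this out.

## IV. Conclusions

Existence of solutions for sector-bounded PBC systems, and their completeness under linear growth and bounded inputs, follow from two observations. Limits of saturated Euler steps are corrected only in the allowed direction, and any such correction is the minimal one at almost every time. Both use only that the controller output lies between two Lipschitz functions of the plant state. The argument does rely on that output being scalar, and multivariable sectors are not treated here.
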